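# An Elementary Proof of the O(min{r, l} log n) Bound for Technology Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *technology diffusion* problem of Goldberg and Liu, we are given a connected $n$-vertex graph with thresholds $\theta(v)\in\{2,\dots,n\}$. A vertex $v$ activates once doing so would put it in a connected set of at least $\theta(v)$ active vertices, and we seek a smallest seed set that activates the whole graph. Könemann, Sadeghian and Sanità gave an $O(\min\{r,l\}\log n)$-approximation, where $r$ is the diameter and $l$ is the number of distinct thresholds. Their proof depends on an algorithm for quota node-weighted Steiner trees, obtained by Lagrangian relaxation from an intricate primal-dual method.

We prove the same theorem from first principles. The new ingredient is a short algorithm for the quota problem with weights 0 and 1: vertices take turns paying coins to their clusters, and two clusters merge as soon as each can afford the connection. The analysis consists of counting coins.

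**Keywords:** Approximation Algorithms, Technology Diffusion, Node-Weighted Steiner Trees

## 1 Introduction

How few early adopters are needed for a new technology to spread through an entire network? Questions of this kind were raised for marketing by Domingos and Richardson [6], and studied as optimization problems by Kempe, Kleinberg and Tardos [12]. In those models, an individual reacts to its neighbours. The value of a communication protocol depends instead on how many users can be reached through it, however distant they are. Goldberg and Liu [10] captured this effect in the following model.

### 1.1 The threshold model

Let $G=(V,E)$ be a connected graph on $n$ vertices, and let $r$ be its diameter. As in [10], every vertex has a threshold $\theta(v)\in\{2,\dots,n\}$. The distinct thresholds are $\theta_1<\dots<\theta_l$.

At time 0, the vertices of a *seed set* $A_0$ are active. The active set $A_t$ at time $t\ge1$ consists of $A_{t-1}$ and every $v$ whose component in $G[A_{t-1}\cup\{v\}]$ has at least $\theta(v)$ vertices. A seed set is *feasible* if all vertices eventually become active. The *technology diffusion* problem (TD) asks for a smallest feasible seed set.

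We fix an optimal seed set $A^*$ and write $\mathrm{opt}=|A^*|\ge1$. A vertex set is *connected* if it induces a connected subgraph. We write $H_n=1+\frac12+\dots+\frac1n$.

### 1.2 Könemann–Sadeghian–Sanità and our results

Goldberg and Liu showed that TD is as hard to approximate as set cover, and gave an $O(rl\log n)$-approximation. Könemann, Sadeghian and Sanità improved the guarantee as follows.

**Theorem 1 ([14]).** *TD admits a deterministic polynomial-time $O(\min\{r,l\}\log n)$-approximation algorithm.*

Their proof imports three results:

- Wolsey's theorem on submodular set cover [19];
- a lemma of Goldberg and Liu on connected activation sequences [10];
- an $O(\log n)$-approximation for the quota node-weighted Steiner tree problem [15, 16].

Most of the difficulty lies in the third. It combines the Lagrangian approach of Moss and Rabani [16] with a multiplier-preserving algorithm for prize-collecting node-weighted Steiner trees. The prize-collecting algorithm of [16] turned out to be flawed. Its replacement [15] is a non-monotone primal-dual method with a recursive tree construction and a long charging argument.

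We give a proof of Theorem 1 that imports no results. Only the weights 0 and 1 occur in the application to TD, and we solve that case of the quota problem directly.

**Theorem 2.** *Given an $n$-vertex graph with weights $w:V\to\{0,1\}$, a vertex $s$, and integers $Q,k\ge1$, suppose that some connected set $C\ni s$ has $|C|\ge Q$ and $w(C)\le k$. Then a connected set $T\ni s$ with $|T|\ge Q$ and $w(T)\le 21kH_n$ can be found in deterministic polynomial time.*

The algorithm has one payment rule and one merging rule. It uses no linear program or Lagrange multiplier, and it never prunes a tree or interpolates between two solutions.

The closest earlier work on Theorem 2 is that of Khuller, Purohit and Sarpatwar [13] on the related partial connected dominating set problem. They partition the graph by greedy set cover, and then call an edge-weighted quota algorithm based on Garg's $k$-MST algorithm [8]. We borrow their greedy partition and their transfer of charges to an optimal solution (Lemma 3.3), but need no $k$-MST subroutine.

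Other ingredients also have precedents. Merging clusters to meet a quota appears in [2], and clusters finance their own growth in [4, 9]. Rajagopalan and Vazirani [17] obtained a logarithmic ratio for edge-weighted $k$-MST; we have not seen their manuscript. The two counts in Lemma 3.2 are the harmonic bound for greedy set cover [5] and the ball-packing argument from online Steiner problems [1, 3, 11, 18].

The outer structure of the proof comes from [14]: the two separate algorithms, the truncated coverage objective in Section 2, and the use of one quota tree per threshold in Section 3. A single lemma (Lemma 2.2) replaces both the lower bound of [14] and the lemma of Goldberg and Liu.

## 2 An $O(r\log n)$-approximation for TD

We start with two lemmas that serve both algorithms. Let
$$L_i=\{v:\theta(v)<\theta_i\}.$$
Given a root $s$ and a set $A\ni s$, let $R_i(A)$ be the vertex set of the component of $s$ in $G[A\cup L_i]$.

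**Lemma 2.1.** *If $|R_i(A)|\ge\theta_i-1$ for all $i$, then $A$ is feasible.*

*Proof.* Run the process from $A$ until it stops, and let $K$ be the component of $s$ among the active vertices. Suppose that $K\ne V$. The set $N$ of neighbours of $K$ outside $K$ is nonempty, and all its vertices are inactive. Let $\theta_i$ be the least threshold in $N$. A vertex of $N$ with this threshold stays inactive, so $|K|+1<\theta_i$. But $N$ is disjoint from $A\cup L_i$, so $R_i(A)\subseteq K$, a contradiction. ∎

**Lemma 2.2.** *There are connected sets $C_1\subseteq\dots\subseteq C_l$ with $|C_i|\ge\theta_i$, and vertices $z_i\in C_i$, such that every $u\in C_i\setminus\{z_i\}$*

*(a) belongs to $A^*\cup L_i$, and*

*(b) is joined to some $v\in A^*$ by a path in $G[L_i\cup\{v\}]$.*

*Proof.* Order the vertices by their activation times under $A^*$, breaking ties arbitrarily. Let $K(v)$ be the component of $v$ in the subgraph induced by $v$ and its predecessors. Then $|K(v)|\ge\theta(v)$ for $v\notin A^*$, and $K(u)\subseteq K(v)$ for $u\in K(v)$.

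Put $C_{l+1}=V$. For $i=l,\dots,1$, let $z_i$ be the first vertex of $C_{i+1}$ with $|K(z_i)|\ge\theta_i$, and put $C_i=K(z_i)\subseteq C_{i+1}$. Such a vertex exists, because the last vertex $z$ of $C_{i+1}$ has $K(z)=C_{i+1}$.

Let $u\in C_i\setminus\{z_i\}$. Both claims are trivial if $u\in A^*$. Otherwise, since $u$ precedes $z_i$,
$$2\le\theta(u)\le|K(u)|<\theta_i .$$
This proves (a). It also shows that $u$ has an earlier neighbour, which again lies in $C_i\setminus\{z_i\}$. Moving to earlier neighbours until we reach $A^*$ proves (b). ∎

Fix any root $s$, and let $P_v$ be the vertex set of a shortest $s,v$-path. We measure how far $A$ is from satisfying Lemma 2.1 by
$$\delta_i(A)=\max\{0,\ \theta_i-1-|R_i(A)|\},\qquad \Phi(A)=\sum_{i=1}^l\delta_i(A).$$

> **ALGORITHM 1: GreedyPaths**
>
> **Input:** A graph $G$, thresholds $\theta$, and any vertex $s$.
> **Output:** A seed set $A$.
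>
> 1. Set $A=\{s\}$.
> 2. While $\Phi(A)>0$, choose $v$ minimizing $\Phi(A\cup P_v)$ and add $P_v$ to $A$.

**Theorem 2.3.** *Algorithm 1 returns a feasible seed set of size at most $1+r\lceil 2\,\mathrm{opt}\ln n\rceil$.*

*Proof.* Consider an iteration, and put $g_i(v)=|R_i(A\cup P_v)\setminus R_i(A)|$. By Lemma 2.2(b), the sets $R_i(A\cup P_v)$ with $v\in A^*$ cover $C_i\setminus\{z_i\}$. Hence $\sum_{v\in A^*}g_i(v)\ge\delta_i(A)$, and so
$$\sum_{v\in A^*}\min\{g_i(v),\delta_i(A)\}\ge\delta_i(A).$$
The term for $v$ is exactly the decrease in $\delta_i$ caused by adding $P_v$. Summing over $i$, we see that some $v\in A^*$ decreases $\Phi$ by at least $\Phi(A)/\mathrm{opt}$.

The integer $\Phi$ starts below $n^2$, so it reaches 0 within $\lceil2\,\mathrm{opt}\ln n\rceil$ iterations. Each iteration adds at most $r$ vertices, and the final set is feasible by Lemma 2.1. ∎

## 3 An $O(l\log n)$-approximation for TD

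We first prove Theorem 2, and then apply it once for each threshold.

Let $d(u,v)$ be the least weight of a $u,v$-path, counting both ends. For sets $X$ and $Y$, let $d(X,Y)$ be the minimum of $d(u,v)$ over $u\in X$ and $v\in Y$.

First delete all vertices $u$ with $d(s,u)>k$. This preserves $C$, as well as the lightest paths from $s$ to all remaining vertices. If fewer than $Q$ vertices remain, then $C$ cannot exist and we report failure. In the rest of the proof of Theorem 2, the symbols $V$, $n$ and $d$ refer to the remaining graph, which is connected.

Let $\Gamma(v)$ be the component of $v$ in the subgraph induced by $v$ and the vertices of weight 0. It is connected and has weight at most 1. Partition $V$ into *blocks* greedily: repeatedly choose a set $\Gamma(v)$ with the most unassigned vertices, and make these vertices a block. Let $B(u)$ be the block containing $u$.

The algorithm maintains a partition of $V$ into *clusters*, each with a *credit*. The current cluster of $s$ is always denoted by $R$.

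> **ALGORITHM 2: PayAndMerge**
>
> **Input:** The remaining graph, its blocks, and $w,s,Q$.
> **Output:** A connected set that contains $s$ and has at least $Q$ vertices.
>
> 1. Make each block a cluster. Give $R$ credit $\infty$ and all other clusters credit 0.
> 2. While $|R\cup X|<Q$ for every cluster $X$ (including $X=R$):
>    - **Merge.** If two distinct clusters $X,Y$ both have credit at least $d(X,Y)+1$, buy a lightest $X,Y$-path and replace them by $X\cup Y$. Keep the larger credit and discard the smaller.
>    - **Pay.** Otherwise, the next vertex $u$ in a fixed cyclic order of $V$ takes its turn. If $u\notin R$, it pays a *coin*, which raises the credit of its cluster by $1/n$.
> 3. Take a cluster $X$ with $|R\cup X|\ge Q$. Return the union of $T(R)$, $T(X)$ and a lightest path from $s$ to $X$.

Here $T(X)$ is the union of the sets $\Gamma(v)$ that defined the blocks of $X$ and the paths bought in forming $X$. It is connected and contains $X$. A bought path may pass through other clusters, which are not affected.

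The credit of a given vertex's cluster never decreases. Any cluster other than $R$ with credit $n+1$ can merge with $R$, so each vertex pays at most $n(n+1)$ coins. The algorithm therefore stops in polynomial time. Its output is connected, contains $s$ and has at least $Q$ vertices, whether or not $C$ exists.

Let $p(Z)$ be the total value of the coins paid so far by the vertices of a set $Z$. We show that clusters pay for themselves, that $C$ pays little, and that no cluster pays much more than $C$.

**Lemma 3.1.** *Every cluster $X$ satisfies $w(T(X))\le1+p(X)$.*

*Proof.* Suppose that $X$ was formed from $m$ blocks by buying paths of weights $d_1,\dots,d_{m-1}$. Then
$$w(T(X))\le m+\sum_j d_j=1+\sum_j(d_j+1).$$
The $j$th merge discarded coins worth at least $d_j+1$, all paid by vertices of $X$. No coin is discarded twice. ∎

**Lemma 3.2.** *At all times, $p(C)\le5kH_n$.*

*Proof.* Define the *level* of a coin to be the credit of the receiving cluster just before the coin is paid. Levels are multiples of $1/n$ in $[0,n+1)$.

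*Levels below 2.* When $u$ pays its $m$th coin, every vertex of $B(u)$ has already paid at least $m-1$ coins to the cluster containing $B(u)$. This coin therefore has level at least $(m-1)|B(u)|/n$. So $u$ pays at most $2n/|B(u)|+1\le 3n/|B(u)|$ coins of level below 2, worth at most $3/|B(u)|$ in total.

List the vertices of any set $\Gamma(v)$ in the order in which they were assigned to blocks. By the greedy rule, the $j$th vertex from the end lies in a block of size at least $j$. Hence $\sum_{u\in\Gamma(v)}1/|B(u)|\le H_n$. At most $k$ such sets cover $C$: take $\Gamma(v)$ for each $v\in C$ of weight 1, or $\Gamma(s)$ if there is no such vertex. Thus $C$ pays at most $3kH_n$ at levels below 2.

*Levels at least 2.* Fix an integer $j\ge1$ and a level $t\in[2j,2j+2)$. We claim that $C$ pays at most $k/j$ coins of level $t$.

Suppose that $u$ pays a coin of level $t$, and that $u'$ pays one later. At the later moment, the cluster of $u$ has credit greater than $t$, while that of $u'$ has credit exactly $t$. The clusters are therefore distinct, and in particular $u\ne u'$. Coins are paid only when no merge is possible, so $d(u,u')+1>t$, which gives $d(u,u')\ge2j$. Likewise, every payer $u$ at level $t$ has $d(u,s)\ge2j$, since its cluster could not merge with $R$.

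From each such payer in $C$, follow a path inside $C$ towards $s$, and stop at its $j$th vertex of weight 1. If two of these segments shared a vertex of weight 1, their payers would be at distance at most $2j-1$. So each payer accounts for $j$ separate units of $w(C)\le k$, and the claim follows.

The interval $[2j,2j+2)$ contains $2n$ levels, and each coin is worth $1/n$. Hence $C$ pays at most $2k/j$ at these levels. Summing over $j\le n$ gives at most $2kH_n$. ∎

**Lemma 3.3.** *At the start of every iteration, every cluster $X$ satisfies $p(X)\le p(C)+1$.*

*Proof.* Put $Z=R\cup X$. The loop condition gives $|Z|<Q\le|C|$, so we can assign to each vertex of $Z\setminus C$ a distinct partner in $C\setminus Z$. A partner lies outside $R$ and has therefore paid on all its turns. No vertex is more than one coin ahead of it. Hence
$$p(X)\le p(Z)\le p(C)+|Z\setminus C|/n\le p(C)+1.\qquad ∎$$

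*Proof of Theorem 2.* Let $R$ and $X$ be the clusters in Step 3. If the loop never ran, then $p(R\cup X)=0$. Otherwise the last iteration was a merge, because payments do not affect the loop condition. Then $R\cup X$ is a union of at most three clusters present at the start of that iteration. In both cases, Lemmas 3.2 and 3.3 give $p(R\cup X)\le3(5kH_n+1)$.

The path from $s$ to $X$ has weight at most $k$. By Lemma 3.1, the output has weight at most
$$2+3(5kH_n+1)+k\le21kH_n.\qquad ∎$$

We now return to the TD instance.

**Theorem 3.4.** *A feasible seed set of size at most $1+21\,l\,(\mathrm{opt}+1)H_n$ can be found in deterministic polynomial time.*

*Proof.* Let $w_i$ be 0 on $L_i$ and 1 elsewhere. Try every $s\in V$ and every $k\in\{1,\dots,n+1\}$. For each $i$, run the algorithm of Theorem 2 with weights $w_i$ and quota $\theta_i$. If none of these runs reports failure, let $T_1,\dots,T_l$ be their outputs, and form the candidate
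$$A=\{s\}\cup\bigcup_{i=1}^l(T_i\setminus L_i).$$
Since $T_i\subseteq R_i(A)$, every candidate is feasible by Lemma 2.1. Return a smallest candidate.

By Lemma 2.2(a), $w_i(C_i)\le\mathrm{opt}+1$. For $s\in C_1$ and $k=\mathrm{opt}+1$, Theorem 2 therefore applies to each $i$ with $C=C_i$. The resulting candidate has size at most $1+\sum_iw_i(T_i)\le1+21\,l\,(\mathrm{opt}+1)H_n$. ∎

Taking the smaller of the seed sets from Theorems 2.3 and 3.4 proves Theorem 1.

*Remark.* The convention $\theta(v)\ge2$ of [10] excludes vertices that activate by themselves. We used it only for Lemma 2.2(b) and for $\mathrm{opt}\ge1$. The $O(l\log n)$ guarantee thus also holds when threshold 1 is allowed, provided that we first test the empty seed set. The proof of the $O(r\log n)$ guarantee in [14] needs the convention just as ours does: its Lemma 21 fails on a star whose leaves have threshold 1 and whose centre has threshold $n$.

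## 4 Further work

Our proof does not settle whether the factor $\min\{r,l\}$ is necessary. For spiders, Esfandiari et al. [7] obtained an $O(\log l)$-approximation. In Section 3, the factor $l$ arises because the runs for different thresholds share no payments. Can they be coordinated?

A second question is whether a rule as simple as that of Algorithm 2 handles arbitrary vertex weights. Our blocks and our packing argument both use the restriction to weights 0 and 1, so Theorem 2 does not replace the general result of [15, 16].
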